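# The Exact Rate at Which Message Passing Approximates a Spectral Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

When the spectrum is bounded, message-passing neural networks (MPNNs) approximate every continuous spectral filter in the root-mean-square sense. We determine how far this extends to higher moments of the error. We consider one continuous filter $h$ of the random-walk matrix, features in $[-1,1]$, and the degree-weighted $\ell^p$ error for $2\le p\le\infty$, in the worst case over all finite graphs. The answer is governed by one explicit number $R_p(h)$. If it is negative, the error is infinite at every depth. If it is positive, it is exactly the exponential rate at which the best error decays with depth. The lower bound covers all local networks, including those with arbitrary positional encodings. A single sequence of networks attains the rate for all $p$ with $R_p(h)>0$ at once. When $2<p<\infty$ and $0<R_p(h)<\infty$, polynomial filters cannot attain it. For $p=\infty$, we compute the optimal error exactly at every depth. For every $p>2$, some smooth filters cannot be approximated even on $4$-regular graphs.

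## 1 Introduction

Spectral graph neural networks (GNNs) apply functions of a graph shift operator (GSO) to node features, whereas MPNNs exchange messages along edges. Vasileiou et al. (2026) compare the two families and conclude that their approximation capacities agree when the spectrum is bounded.

The two directions of that comparison use different norms. On graphs of bounded degree with bounded features, spectral GNNs approximate MPNNs *at every node* (their Theorem 11). The converse (their Proposition 20) replaces each frequency response by a Weierstrass polynomial. Uniformly in the size of the graph, that argument controls the *root-mean-square* error. It leaves room for very large errors on a small fraction of the nodes.

We ask how much of the converse survives in stronger norms, and at what depth. Polynomial approximation alone cannot answer this, because MPNNs are nonlinear.

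**Present work.** For a single filter of the random-walk matrix and bounded features, we

1. identify the optimal exponential rate of MPNNs in $\ell^p$, $p\ge2$, as a Legendre transform $R_p(h)$ of classical approximation rates whenever this number is positive, and show that the error is infinite whenever it is negative (Theorem 1);
2. show that, for every $p>2$, approximation on $4$-regular graphs already forces analyticity on a fixed interval (Corollary 2);
3. prove that polynomial filters have a strictly worse rate whenever $2<p<\infty$ and $0<R_p(h)<\infty$ (Theorem 3);
4. compute the optimal node-wise error at every depth (Theorem 4).

The main difficulty is the upper bound in Theorem 1. For each prescribed fraction of exceptional nodes, we find a polynomial that is as accurate as possible on the remaining nodes. We then combine these polynomials by clipping.

**Related work.** The closest results on GNNs concern $\ell^2$. Geisler et al. (2024) give upper and lower bounds for polynomial filters in the Frobenius-induced operator norm. Bianchi (2026) compares diffusion with Chebyshev approximation of the restart filter in the spectral norm. We know of no earlier determination of the optimal rate of nonlinear networks for $2<p<\infty$.

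That $L^p$-boundedness can force a multiplier to be holomorphic goes back to Clerc and Stein (1974); for homogeneous trees, see Cowling et al. (1998). Liskevich and Perelmuter (1995), Kriegler (2011), and Carbonaro and Dragičević (2017) obtain sharp sectors for symmetric contraction semigroups. Our Lemma 8 is a discrete-time version of the two-point argument in that literature, and we do not claim its method as new. These works concern linear operators and do not address optimal depth.

Our clipping rule adapts the method of Lepski (1990) for combining estimators. Our test graphs reduce to tridiagonal matrices, which Montanaro and Shao (2024) use in lower bounds for matrix functions.

## 2 Background

**Graphs.** Graphs are finite, simple and undirected, with no isolated nodes. The GSO is $P=D^{-1}A$, the identity minus the random-walk Laplacian. We put
$$\nu(v)=\frac{d_v}{\sum_u d_u},\qquad \|f\|_p=\Big(\sum_v\nu(v)|f(v)|^p\Big)^{1/p},\qquad \|f\|_\infty=\max_v|f(v)|.$$
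The matrix $P$ is self-adjoint with respect to $\nu$, with spectrum in $[-1,1]$. On a $d$-regular graph, $\nu$ is uniform and $P=A/d=I-L_{\rm sym}$.

### 2.1 Message-passing neural networks

An MPNN updates each node's state from that state and the multiset of its neighbors' states. We allow any width and any update and aggregation maps. *Depth* counts aggregation rounds.

A map $\Phi$ is *$r$-local* if $\Phi(G,x)(v)$ depends only on $G$, on $v$, and on the features $x$ within distance $r$ of $v$. Every MPNN of depth at most $r$ is $r$-local. It remains so if it is given node identifiers or any positional encodings computed from $G$.

A *filter bank network* of degree $r$ computes finitely many signals $Q_j(P)x$, for polynomials $Q_j$ of degree at most $r$, and then applies a ReLU multilayer perceptron at each node. It is an MPNN of depth $r$, since $r$ rounds compute $x,Px,\dots,P^rx$.

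### 2.2 Approximation of spectral filters

Fix a continuous frequency response $h:[-1,1]\to\mathbb R$. For $2\le p\le\infty$, define
$$\operatorname{err}_p(\Phi)=\sup_{G}\ \sup_{\|x\|_\infty\le1}\|\Phi(G,x)-h(P)x\|_p,\qquad e_p(r)=\inf_\Phi\operatorname{err}_p(\Phi),$$
where the infimum is over MPNNs of depth at most $r$. Let $e_p^{\rm poly}(r)$ be the infimum over maps $x\mapsto Q(P)x$ with $\deg Q\le r$. Throughout,
$$\gamma=1-2/p\in[0,1].$$

### 2.3 Bernstein exponents

For $s\ge0$, let $I_s=[-1/\cosh s,\ 1/\cosh s]$. For $z\in\mathbb C$, define $g_s(z)\ge0$ by
$$2\cosh g_s(z)=|z\cosh s-1|+|z\cosh s+1|.$$
The set $E(s,a)=\{g_s\le a\}$ is the filled ellipse with focal segment $I_s$ and semi-axes $\cosh a/\cosh s$ and $\sinh a/\cosh s$.

The *Bernstein exponent* $b_h(s)\in[0,\infty]$ is the supremum of all $a>0$ such that $h|_{I_s}$ extends holomorphically to $\{g_s<a\}$. It is $0$ if there is no such $a$. By Bernstein's theorem, it is the exponential rate of best uniform polynomial approximation of $h$ on $I_s$.

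## 3 Main statements

### 3.1 One Number Determines the Optimal Rate

Define
$$\boxed{\,R_p(h)=\inf_{s\ge0}\big\{b_h(s)-(1-2/p)\,s\big\}.}$$

**Theorem 1 (Optimal rate of message passing).** Let $h$ be continuous and $2\le p\le\infty$.

1. If $R_p(h)<0$, then $e_p(r)=\infty$ for every $r$.
2. If $R_p(h)\ge0$, then $\limsup_r e_p(r)^{1/r}\ge e^{-R_p(h)}$.
3. There are filter bank networks $\Phi_r$ of degree $r$, depending on $h$ but not on $p$, such that $\limsup_r\operatorname{err}_p(\Phi_r)^{1/r}\le e^{-R_p(h)}$ for every $p$ with $R_p(h)>0$.

In particular, whenever $R_p(h)>0$,
$$\limsup_{r\to\infty}e_p(r)^{1/r}=e^{-R_p(h)}.$$
Parts 1 and 2 remain true if the infimum is over all $r$-local maps and the supremum is over connected regular graphs only.

The sign of $R_p(h)$ has a geometric meaning. For $\gamma<1$ and $\mu\ge0$, put
$$W_{\gamma,\mu}=\bigcup_{s\ge0}E(s,\gamma s+\mu),\qquad W_\gamma=W_{\gamma,0}.$$
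The set $W_\gamma$ is a convex lens with tips at $\pm1$. It equals $[-1,1]$ at $p=2$ and fills the unit disc as $p\to\infty$. For $2<p<\infty$, Lemma 5 shows that $R_p(h)\ge0$ exactly when $h$ extends holomorphically to the interior of the lens. It also shows that $R_p(h)>0$ exactly when $h$ extends to a neighborhood of the lens.

**Example.** The response $h(\lambda)=c^2/(\lambda^2+c^2)$, $c>0$, is a Cayley filter, since it equals $\frac12-\frac12\operatorname{Re}\frac{\lambda-ic}{\lambda+ic}$. Its poles give $b_h(s)=\operatorname{arsinh}(c\cosh s)$. The derivative in $s$ increases from $0$ to $1$. Setting it equal to $\gamma$ gives, for $p<\infty$,
$$R_p(h)=\operatorname{arcosh}w-\gamma\operatorname{arsinh}(\gamma w/c),\qquad w=\sqrt{\frac{1+c^2}{1-\gamma^2}}.$$

### 3.2 The Equivalence Fails Beyond $p=2$, Even at Degree Four

**Corollary 2.** Restrict the supremum to connected $4$-regular graphs. Every $r$-local map, for every $r$, has infinite $\ell^p$ error in each of the following cases:

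- $p>2$ and $h$ is not real-analytic on $[-\sqrt3/2,\sqrt3/2]$;
- $p\ge4$ and $h(\lambda)=1/(1+25\lambda^2)$.

The first case includes every nonzero smooth filter supported in $[-1/2,1/2]$. Here $A=4P$, so degrees, features and spectrum are all bounded. Thus the node-wise theorem of Vasileiou et al. has no node-wise converse, and the exponent $2$ in their Weierstrass argument cannot be raised at all.

### 3.3 Nonlinearities Can Be Deferred but Not Removed

The networks in Theorem 1 postpone all nonlinear processing of the signal until after the last aggregation. That final step is necessary, although the target is linear.

**Theorem 3.** If $2<p<\infty$ and $0<R_p(h)<\infty$, then
$$\limsup_r e_p^{\rm poly}(r)^{1/r}>\limsup_r e_p(r)^{1/r}.$$

### 3.4 The Node-Wise Error Is a Taylor Tail

**Theorem 4.** If $h(\lambda)=\sum_kc_k\lambda^k$ on $(-1,1)$, then
$$e_\infty(r)=e_\infty^{\rm poly}(r)=\sum_{k>r}|c_k|\qquad\text{for every }r.$$
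If $h$ has no such expansion, then $e_\infty(r)=\infty$ for every $r$.

Hence MPNNs approximate $h(P)$ node-wise on all graphs exactly when $h$ has an absolutely convergent Taylor series on $[-1,1]$.

## 4 Limitations and outlook

For finite $p$ and $R_p(h)=0$, Theorem 1 rules out geometric convergence but does not decide slower convergence. We treat one filter rather than a deep spectral network, and on irregular graphs our results concern $P$ with degree weights. The hard graphs have size exponential in the depth. Finding the exact rate under a fixed degree bound, or a bound on the number of nodes, remains open.

## A Geometry of the ellipses

Write $R(\gamma)$ for $R_p(h)$. For $\gamma\in[0,1]$ and $\mu\ge0$, let
$$O_{\gamma,\mu}=\bigcup_{s\ge0}\{g_s<\gamma s+\mu\}.$$
We say that $h$ *extends near* a set if it has a holomorphic extension to an open neighborhood of that set.

**Lemma 5.**

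(a) For $\gamma<1$, the set $W_{\gamma,\mu}$ is convex, and $\{s\ge0:g_s(z)\le\gamma s+\mu\}$ is an interval for each $z$.

(b) For $\gamma_1<1$ and $\mu_1<\infty$, the set $\{(z,\gamma,\mu):z\in W_{\gamma,\mu},\ \gamma\le\gamma_1,\ \mu\le\mu_1\}$ is compact. Hence a neighborhood of $W_{\gamma,\mu}$ contains $W_{\gamma',\mu'}$ for all $(\gamma',\mu')$ close to $(\gamma,\mu)$.

(c) Suppose $(\gamma,\mu)\ne(0,0)$ and $b_h(s)\ge\gamma s+\mu$ for a dense set of $s>0$. Then $h$ extends holomorphically to $O_{\gamma,\mu}$, and $R(\gamma)\ge\mu$.

(d) For $\gamma<1$ and $\mu\ge0$, we have $R(\gamma)>\mu$ if and only if $h$ extends near $W_{\gamma,\mu}$.

(e) For $0<\gamma<1$, the set $O_{\gamma,0}$ is the interior of $W_\gamma$ and contains $tW_\gamma$ for all $0<t<1$. The set $O_{1,\mu}$ is the open disc of radius $e^\mu$ about $0$.

*Proof.* (a) Put $\beta=1/\cosh s$ and $k(c)=\cosh(\gamma\operatorname{arcosh}c+\mu)$. The condition $g_s(z)\le\gamma s+\mu$ reads
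$$|z-\beta|+|z+\beta|\le2\beta\,k(1/\beta).$$
We have $k'(\cosh s)=\gamma\sinh(\gamma s+\mu)/\sinh s$. For $\gamma>0$, its logarithmic derivative in $s$ is at most $\gamma\coth(\gamma s)-\coth s$. This is nonpositive because $t\coth t$ is increasing. So $k$ is concave, and so is $\beta k(1/\beta)$.

The left side of the condition is convex in $(z,\beta)$. The condition therefore defines a convex subset of $\mathbb C\times(0,1]$. Its projection to $\mathbb C$ is convex, and its fibers are intervals.

(b) The function $g_s(z)$ is jointly continuous. The ellipses in question lie in discs about $0$ of radius $\cosh(\gamma_1s+\mu_1)/\cosh s$, which tends to $0$ as $s\to\infty$. The point $0$ belongs to every $W_{\gamma,\mu}$. These facts give boundedness and closedness.

(c) By continuity in $s$, the ellipses indexed by the dense set already cover $O_{\gamma,\mu}$. Any two meet in a convex open set containing a real interval about $0$, so their extensions agree there. The resulting function equals $h$ on $(-1,1)$, and by continuity also at $\pm1$ if these points lie in $O_{\gamma,\mu}$. Thus $b_h(s)\ge\gamma s+\mu$ for every $s\ge0$.

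(d) If $\mu<\mu'<R(\gamma)$, part (c) gives an extension to $O_{\gamma,\mu'}\supset W_{\gamma,\mu}$. Conversely, by (b), an extension near $W_{\gamma,\mu}$ covers $W_{\gamma,\mu'}$ for some $\mu'>\mu$. Then $R(\gamma)\ge\mu'$.

(e) For $s>0$, the set $tE(s,\gamma s)$ lies in the interior of $E(s,\gamma s)$. Also $tE(0,0)\subset(-1,1)\subset O_{\gamma,0}$. So $tW_\gamma\subset O_{\gamma,0}\subset W_\gamma$, which proves the first assertion. For the second, both semi-axes of $E(s,s+\mu)$ are at most $e^\mu$ and tend to $e^\mu$. ∎

## B Lower bounds

Call $s>0$ *admissible* if $e^{2s}=d_+/d_-$ for positive integers with $d=d_++d_-$ even. Admissible values are dense in $(0,\infty)$. For a continuous $f$, put
$$u_k(f)=\frac2\pi\int_0^\pi f\Big(\frac{\cos t}{\cosh s}\Big)\sin t\,\sin kt\,dt,\qquad k\ge1.$$
These are the coefficients of $f|_{I_s}$ in the Chebyshev polynomials $U_{k-1}(z\cosh s)$ of the second kind. These polynomials satisfy
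$$|U_{k-1}(z\cosh s)|\le k\,e^{(k-1)g_s(z)}.\tag{1}$$
If $u_k(f)=O(e^{-ak})$ with $a>0$, the series therefore converges locally uniformly on $\{g_s<a\}$. By completeness of the polynomials, it equals $f$ on $I_s$. Hence $b_f(s)\ge a$.

**Lemma 6 (Test graphs).** Fix an admissible $s$ and $p\in[2,\infty]$. There is $c>0$ such that the following hold, with suprema over connected $d$-regular graphs and $\|x\|_\infty\le1$.

(a) For every continuous $f$ and every $k\ge1$, we have $\sup\|f(P)x\|_p\ge c\,e^{\gamma sk}|u_k(f)|$.

(b) For every $r$-local $\Phi$ and every $k\ge r+2$, we have $\operatorname{err}_p(\Phi)\ge c\,e^{\gamma sk}|u_k(h)|$.

*Proof.* **The graph.** Let $q=e^{2s}$ and $K>k$. Arrange levels $L_j$, $j\in\mathbb Z/2K\mathbb Z$, in a cycle. For $0<j<K$, each node of $L_{\pm j}$ has $d_+$ neighbors in $L_{\pm(j-1)}$ and $d_-$ neighbors in $L_{\pm(j+1)}$. Each node of $L_0$ or $L_K$ has $d/2$ neighbors in each adjacent level.

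To realize this, place $m_j=m_0q^{-j}$ edges between $L_{\pm j}$ and $L_{\pm(j+1)}$ for $0\le j<K$. The level sizes are
$$|L_0|=2m_0/d,\qquad |L_{\pm j}|=m_j/d_-=m_{j-1}/d_+,\qquad |L_K|=2m_{K-1}/d.$$
Choose $m_0$ so that all sizes are integers at least $d$. Simple biregular bipartite graphs with these parameters then exist between consecutive levels.

A connected component has the same neighbor counts. By double counting, it also has the same level proportions. We may thus assume that the graph is connected. Since the degrees sum to $4\sum_jm_j$,
$$\nu(L_k)\ge\tfrac14(q-1)q^{-k-1}.\tag{2}$$

**The signal.** Consider signals equal to $\pm\xi_j$ on $L_{\pm j}$, with $\xi_0=\xi_K=0$. The operator $P$ preserves this space and acts on it by
$$(M\xi)_j=\frac{q\xi_{j-1}+\xi_{j+1}}{q+1},\qquad 0<j<K.\tag{3}$$
For $t_l=l\pi/K$ with $0<l<K$, the vector $(e^{s(j-1)}\sin jt_l)_j$ is an eigenvector with eigenvalue $\cos t_l/\cosh s$.

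Let $x$ be the signal with $\xi_1=1$ and all other $\xi_j=0$. By the discrete sine transform, $f(P)x$ takes on $L_k$ the value
$$e^{s(k-1)}\,\frac2K\sum_{l=1}^{K-1}f\Big(\frac{\cos t_l}{\cosh s}\Big)\sin t_l\,\sin kt_l.$$
This tends to $e^{s(k-1)}u_k(f)$ as $K\to\infty$. Since $q^{-k/p}=e^{-(1-\gamma)sk}$, inequality (2) gives
$$\liminf_{K\to\infty}\|\mathbf 1_{L_k}f(P)x\|_p\ge c\,e^{\gamma sk}|u_k(f)|.$$
This proves (a).

For (b), the support of $x$ is at distance at least $k-1>r$ from $L_k$. Thus $\Phi(G,x)$ and $\Phi(G,-x)$ agree on $L_k$, whereas the two targets are opposite. By the triangle inequality, one of the two errors is at least $\|\mathbf 1_{L_k}h(P)x\|_p$. ∎

**Remark 7.** Part (b) also holds for depth-$r$ MPNNs with virtual nodes or global attention, provided they have no positional encodings. By induction, after $t$ rounds the states are constant on levels and agree on $L_j$ and $L_{-j}$ for $t+2\le j\le K$. Such global operations give equal updates to nodes with equal states. The targets on $L_k$ and $L_{-k}$ are opposite, so the same bound follows.

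*Proof of Theorem 1, parts 1 and 2.* Suppose that $e_p(r)=O(e^{-\mu r})$ as $r\to\infty$, for some $\mu\ge0$. We claim that $R(\gamma)\ge\mu$. This is trivial if $(\gamma,\mu)=(0,0)$. Otherwise, Lemma 6(b) with $r=k-2$ gives $u_k(h)=O(e^{-(\gamma s+\mu)k})$ for every admissible $s$. Hence $b_h(s)\ge\gamma s+\mu$ for these $s$, and Lemma 5(c) proves the claim.

Since $e_p(r)$ is nonincreasing, the case $\mu=0$ gives part 1. The case $\mu>0$ gives part 2. The argument used only $r$-locality and connected regular graphs. ∎

*Proof of Corollary 2.* Take $d_+=3$ and $d_-=1$, so that $s=\frac12\log3$ and $1/\cosh s=\sqrt3/2$. By Lemma 6(b), finite error implies $b_h(s)\ge\gamma s$. In the first case, $b_h(s)=0<\gamma s$. In the second,
$$b_h(s)=\operatorname{arsinh}\frac{2}{5\sqrt3}<0.24<\frac{\log3}{4}\le\gamma s.\qquad∎$$

*Proof of Theorem 4.* If $\sum_k|c_k|<\infty$, the series equals $h$ on $[-1,1]$. Since $P$ is a contraction in $\|\cdot\|_\infty$, its degree-$r$ truncation has error at most $\sum_{k>r}|c_k|$.

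Conversely, suppose that $e_\infty(r)<\infty$. Theorem 1(1) and Lemma 5(c,e) show that $h$ extends to the open unit disc. So it has an expansion $\sum_kc_k\lambda^k$ on $(-1,1)$.

Fix $k\ge r+2$ and use the test graph with $K=k+1$. Set $\xi_{k-j}=\operatorname{sgn}c_j$ for $r<j<k$, and let all other coordinates be zero. This signal vanishes within distance $r$ of $L_k$. Comparing it with its negative gives $e_\infty(r)\ge|(h(M)\xi)_k|$.

As $q\to\infty$, the matrix $M$ in (3) tends to the nilpotent shift $(N\xi)_j=\xi_{j-1}$. The Cauchy integral over $|z|=1/2$ gives $h(M)\to\sum_jc_jN^j$. Hence $e_\infty(r)\ge\sum_{r<j<k}|c_j|$. Let $k\to\infty$. ∎

## C Upper bounds

We first bound the resolvent of $P$ uniformly over graphs.

**Lemma 8.** Let $2\le p<\infty$ and $z\notin W_\gamma$. On complex signals,
$$\|(z-P)^{-1}\|_{p\to p}\le1/\operatorname{dist}(z,W_\gamma).$$
Consequently, if $h$ extends near $W_\gamma$, then $\|h(P)\|_{p\to p}$ is bounded uniformly over graphs.

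*Proof.* Let $\|f\|_p=1$ and $f^*=\bar f|f|^{p-2}$. The number $\omega=\sum_v\nu(v)(Pf)(v)f^*(v)$ is a convex combination of the ratios
$$\frac{f(u)f^*(v)+f(v)f^*(u)}{|f(u)|^p+|f(v)|^p},$$
taken over edges $\{u,v\}$ with nonzero denominator. A ratio is $0$ if $f$ vanishes at one endpoint. Otherwise, order the endpoints so that $f(u)/f(v)=e^{-2s/p+i\varphi}$ with $s\ge0$. The ratio then equals $\cosh(\gamma s+i\varphi)/\cosh s$, which lies in $E(s,\gamma s)$.

By convexity, $\omega\in W_\gamma$. Hölder's inequality now gives $\|(z-P)f\|_p\ge|z-\omega|\ge\operatorname{dist}(z,W_\gamma)$. The last assertion follows from the Cauchy integral over a fixed contour around $W_\gamma$. ∎

Let $Q_{r,s}$ be the degree-$r$ truncation of the expansion of $h|_{I_s}$ in the Chebyshev polynomials $T_k(z\cosh s)$ of the first kind. This polynomial is designed for the smaller interval $I_s$, so its error can be exponentially large on the spectrum of $P$. The next lemma shows that it is nevertheless accurate outside a small set of nodes. The proof applies Lemma 8 with an exponent that varies over the complex plane.

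**Lemma 9 (Error outside an exceptional set).** Let $0\le\gamma<1$, $0<\delta\le\mu<R(\gamma)$ and $s>0$. There is $C$ such that, for all $r$, all graphs and all $\|x\|_\infty\le1$,
$$\nu\Big\{|h(P)x-Q_{r,s}(P)x|>C\,e^{r((1-\gamma)s-\mu+\delta)}\Big\}\le e^{-2sr}.$$

*Proof.* Put $a=\gamma s+\mu$ and $Q=Q_{r,s}$. Constants below do not depend on $r$, $G$ or $x$. It suffices to prove that, on every node set $V'$ with $\nu(V')\ge e^{-2sr}$, the $\nu$-average of $|(h-Q)(P)x|$ is at most $Ce^{r(s-a+\delta)}$.

Let $y=\mathbf 1_{V'}\operatorname{sgn}((h-Q)(P)x)/\nu(V')$, and define
$$F(z)=\sum_v\nu(v)\,y(v)\,\big((z-P)^{-1}x\big)(v).$$
Apply Hölder's inequality and Lemma 8 with exponent $2/(1-t)$. For every $t\in[0,1)$ and $z\notin W_t$, this gives
$$|F(z)|\le\frac{e^{(1-t)sr}}{\operatorname{dist}(z,W_t)}.\tag{4}$$

**The polynomial error.** By Lemma 5(d), $h$ is holomorphic on an open set $\Omega\supset W_{\gamma,\mu}$. Choose $\psi\in C_c^\infty(\Omega)$ equal to $1$ near $W_{\gamma,\mu}$, and extend $\psi h$ by zero.

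The set $\Omega$ contains $E(s,a')$ for some $a'>a$. So the Chebyshev coefficients $\alpha_k$ of $h|_{I_s}$ are $O(e^{-a'k})$ (Trefethen, 2013, Theorem 8.1), and $\sum_k|\alpha_k|e^{ak}<\infty$. Also $|T_k(z\cosh s)|\le e^{kg_s(z)}$.

Where $g_s\le a$, we have $\psi=1$ and bound the tail of the series. Where $g_s>a$, we bound $Q$ and the bounded function $\psi h$ separately. In both cases,
$$|\psi h-Q|(z)\le C\,e^{r(g_s(z)-a)}.\tag{5}$$

**Two disjoint closed sets.** Put $\theta(z)=(g_s(z)-\delta)/s$ and $\theta_+=\max(\theta,0)$. Define
$$\Lambda_-=\{z:\theta(z)\le1,\ g_\sigma(z)\le\theta_+(z)\sigma\text{ for some }\sigma\in[0,s]\},$$
$$\Lambda_+=\{\theta\ge1\}\cup\{z:0\le\theta(z)<1,\ g_\sigma(z)\le\theta(z)\sigma\text{ for some }\sigma\ge s\}.$$
The ellipses $E(\sigma,\sigma)$ have semi-axes $1$ and $\tanh\sigma$, so they increase with $\sigma$. Hence $\Lambda_-$ is a compact subset of $E(s,s)$, and $\theta<1$ on it. It contains $[-1,1]$, as $\sigma=0$ shows.

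The set $\Lambda_+$ is closed. To see this, let $z_n\in\Lambda_+$ converge to $z$ with $\theta(z)<1$, and note that $\theta(z)\ge0$. If the witnesses $\sigma_n$ were unbounded, then $z=0$. This is impossible because $\theta(0)<0$. So a subsequence of the witnesses converges to a witness for $z$.

The two sets are disjoint. A common point $z$ would have $0\le\theta(z)<1$ and witnesses on both sides of $s$. Lemma 5(a) would then give $g_s(z)\le\theta(z)s=g_s(z)-\delta$, which is false.

**The integral representation.** Choose $\chi\in C_c^\infty(\mathbb C\setminus\Lambda_+)$ equal to $1$ near $\Lambda_-$. The function $\chi(\psi h-Q)$ equals $h-Q$ on $[-1,1]$. Apply the Cauchy–Pompeiu formula to it at each eigenvalue of $P$. The average that we must bound equals
$$\sum_v\nu(v)y(v)\big((h-Q)(P)x\big)(v)=-\frac1\pi\int_{\mathbb C}\Big[(\psi h-Q)\,\bar\partial\chi+\chi h\,\bar\partial\psi\Big]F\,d\mathrm{Area}.\tag{6}$$

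**The first term.** The compact set $S_1=\operatorname{supp}\bar\partial\chi$ avoids $\Lambda_-\cup\Lambda_+$. So each $z\in S_1$ has $\theta(z)<1$ and $z\notin W_{\theta_+(z)}$. When $\theta(z)<0$, this uses $W_0=[-1,1]\subset\Lambda_-$.

By Lemma 5(b), $\operatorname{dist}(z,W_{\theta_+(z)})$ is bounded below on $S_1$. Taking $t=\theta_+(z)$ in (4) gives $|F(z)|\le Ce^{r(s-g_s(z)+\delta)}$. Together with (5), this bounds the first term of (6) by $Ce^{r(s-a+\delta)}$.

**The second term.** The compact set $S_2=\operatorname{supp}\chi\cap\operatorname{supp}\bar\partial\psi$ avoids $\Lambda_+$ and $W_{\gamma,\mu}$. Put $t=(a-\delta)/s\ge0$. For $z\in S_2$ we have $g_s(z)>a$, so $t<\theta(z)<1$. Moreover:

- for $\sigma\le s$, we have $g_\sigma(z)>\gamma\sigma+\mu\ge t\sigma$, because $z\notin W_{\gamma,\mu}$;
- for $\sigma\ge s$, we have $g_\sigma(z)>\theta(z)\sigma>t\sigma$, because $z\notin\Lambda_+$.

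Thus, if $S_2$ is nonempty, it has positive distance from $W_t$. By (4), $|F|\le Ce^{r(s-a+\delta)}$ on $S_2$. This bounds the second term and completes the proof. ∎

It remains to combine the polynomials without knowing which nodes are exceptional.

*Proof of Theorem 1, part 3.* Let $\mathcal P$ be the set of rational pairs $(\gamma,\mu)$ with $0\le\gamma<1$ and $0<\mu<R(\gamma)$. If it is empty, there is nothing to prove. Fix a finite nonempty subset $\mathcal F\subset\mathcal P$, and fix $\delta>0$ smaller than every $\mu$ in $\mathcal F$. Write $Y=h(P)x$.

**The estimates.** By Lemma 5(b,d), there is $\tilde\gamma<1$, larger than every $\gamma$ in $\mathcal F$, such that $h$ extends near $W_{\tilde\gamma}$. With $\tilde p=2/(1-\tilde\gamma)$, Lemma 8 gives $\|Y\|_{\tilde p}\le C_0$.

Put $s_j=j\delta$. Choose $J\ge2$ such that $(\tilde\gamma-\gamma)s_J\ge\mu$ for all $(\gamma,\mu)\in\mathcal F$. Define
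$$Y_j=Q_{r,s_j}(P)x\quad(1\le j<J),\qquad Y_J=0,\qquad \varepsilon_j=C\min_{(\gamma,\mu)\in\mathcal F}e^{r((1-\gamma)s_j-\mu+\delta)}.$$
Here $C$ exceeds $C_0$ and the finitely many relevant constants from Lemma 9. The thresholds $\varepsilon_j$ are nondecreasing in $j$. The sets $B_j=\{|Y-Y_j|>\varepsilon_j\}$ satisfy
$$\nu(B_j)\le e^{-2s_jr},\qquad1\le j\le J.$$
For $j<J$, this is Lemma 9. For $j=J$, it is Markov's inequality in $\ell^{\tilde p}$, since $\varepsilon_J\ge C_0e^{(1-\tilde\gamma)s_Jr}$.

**The network.** At each node, set $Z_J=0$. For $j=J-1,\dots,1$, let $Z_j$ be the point nearest to $Y_j$ in
$$[Z_{j+1}-\varepsilon_{j+1},\ Z_{j+1}+\varepsilon_{j+1}].$$
The output is $Z_1$. Each step is a maximum of a minimum, so this is a filter bank network of degree $r$.

**Its error.** Fix $(\gamma,\mu)\in\mathcal F$ and let $p=2/(1-\gamma)$. For a node outside $B_J$, let $j$ be the least index such that the node lies in none of $B_j,\dots,B_J$.

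Projection onto an interval containing $Y$ does not increase the distance to $Y$. Downward induction therefore gives $|Z_i-Y|\le\varepsilon_i$ for all $i\ge j$. Also $|Z_1-Z_j|\le\varepsilon_2+\dots+\varepsilon_j$. Hence $|Z_1-Y|\le J\varepsilon_j$.

The nodes with a given index $j$ have measure at most $e^{-2s_{j-1}r}$. For $j\ge2$ they lie in $B_{j-1}$, and for $j=1$ the bound is trivial. Their contribution to $\|Z_1-Y\|_p$ is at most
$$J\varepsilon_j\,e^{-(1-\gamma)s_{j-1}r}\le CJ\,e^{-(\mu-2\delta)r}.$$
On $B_J$, we have $|Z_1|\le(J-1)\varepsilon_J\le(J-1)|Y|$. By Hölder's inequality, these nodes contribute at most
$$J\|Y\|_{\tilde p}\,\nu(B_J)^{1/p-1/\tilde p}\le JC_0\,e^{-(\tilde\gamma-\gamma)s_Jr}\le JC_0\,e^{-\mu r}.$$
Thus the network has $\ell^p$ error $O(e^{-(\mu-2\delta)r})$, simultaneously for all pairs in $\mathcal F$.

**All exponents at once.** Enumerate $\mathcal P$. Apply the construction to its first $m$ pairs, with $\delta\le1/m$. Choose strictly increasing $r_m$ such that, for $r\ge r_m$, the error for each of these pairs is at most $e^{-(\mu-3/m)r}$. Use the $m$-th construction for $r_m\le r<r_{m+1}$. The resulting sequence has rate at least $\mu$ for every pair in $\mathcal P$.

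Now let $p<\infty$, and let $\mu$ be rational with $0<\mu<R_p(h)$. Lemma 5(b,d) gives $(\gamma',\mu)\in\mathcal P$ with $\gamma'\ge1-2/p$. The norms $\|\cdot\|_p$ increase with $p$, so the sequence has rate at least $\mu$ in $\ell^p$. Let $\mu$ increase to $R_p(h)$.

Finally, suppose that $R_\infty(h)>0$. By Lemma 5(c,e), the Taylor series $\sum_kc_kz^k$ of $h$ has radius of convergence at least $e^{R_\infty(h)}$. Add one last projection, onto the interval with center $\sum_{k\le r}c_kP^kx$ and half-width $\sum_{k>r}|c_k|$. This interval contains $Y$ at every node, so no error increases. The node-wise error is then at most $2\sum_{k>r}|c_k|$, which has the required rate. ∎

## D Polynomial filters are slower

Let $0<\gamma<1$. Let $\Gamma$ be the Green function of the complement of $W_\gamma$ with pole at infinity, extended by zero on $W_\gamma$. It is continuous, because $W_\gamma$ is compact and convex with nonempty interior. We use the Bernstein–Walsh inequality (Ransford, 1995, Theorem 5.5.7): every polynomial $Q$ of degree at most $n$ satisfies
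$$|Q(z)|\le e^{n\Gamma(z)}\max_{W_\gamma}|Q|.$$

**Lemma 10.** For $\mu>0$, we have $W_{\gamma,\mu}\subset\{\Gamma<\mu\}$.

*Proof.* Fix $s\ge0$. The function $g_s-\gamma s-\Gamma$ is harmonic outside $W_\gamma$ and bounded at infinity. Its boundary values are nonnegative, since $E(s,\gamma s)\subset W_\gamma$.

These boundary values are not all zero. For $s>0$, the value at $z=1$ is $(1-\gamma)s$. For $s=0$, the value is positive at every nonreal boundary point. By the strong maximum principle, $\Gamma<g_s-\gamma s$ outside $W_\gamma$. Hence $\Gamma<\mu$ on $E(s,\gamma s+\mu)$. ∎

*Proof of Theorem 3.* Put $\mu=R_p(h)$ and suppose that the conclusion fails. By Theorem 1, there are then polynomials $Q_r$ of degree at most $r$ with $\ell^p$ error at most $e^{-\mu r+o(r)}$.

Apply Lemma 6(a) to $f=h-Q_r$, and sum its Chebyshev series using (1). For every admissible $s$ and every $\eta>0$, we obtain
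$$|h-Q_r|\le C_{s,\eta}\,e^{-\mu r+o(r)}\quad\text{on }\{g_s<\gamma s-\eta\},$$
where $h$ denotes the extension from Lemma 5(c). For $0<t<1$, finitely many of these open sets cover the compact set $tW_\gamma$, by Lemma 5(e). So the same bound holds on $tW_\gamma$, with a constant $C_t$.

The Bernstein–Walsh inequality, applied to $z\mapsto(Q_{r+1}-Q_r)(tz)$, gives
$$|Q_{r+1}(z)-Q_r(z)|\le C_t'\,e^{-\mu r+o(r)}\,e^{(r+1)\Gamma(z/t)}.$$
Letting $t\uparrow1$, we see that $Q_r$ converges locally uniformly on $\{\Gamma<\mu\}$. The limit is holomorphic. It equals $h$ on $(-1,1)$, and hence on $[-1,1]$.

By Lemma 10, $h$ extends near $W_{\gamma,\mu}$. Lemma 5(d) then gives $R_p(h)>\mu$, a contradiction. ∎
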